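# The Price of Distribution-Free Risk Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformal procedure must meet its risk budgets under every exchangeable law, and this requirement costs utility. We determine that cost at each distribution, for an arbitrary policy class and any fixed number of constraints. Up to constants and exponentially small terms, it is the Jensen gap of the risk–utility frontier under a Gaussian perturbation of size $n^{-1/2}$. The upper bound needs only bounded gains and losses and a zero-loss reference policy. The lower bound holds for every valid procedure when the losses have nondegenerate noise. Every rate $n^{-p/2}$ with $p\ge1$ occurs, as do stretched exponential and exponential rates. The main tool is a randomized calibrator for arbitrary vector losses. It satisfies an exact leave-one-out identity and has sub-Gaussian tails, without monotonicity, continuity, or stability. For a finite menu of policies, one valid procedure has exponentially small regret whenever the shadow price is unique. Otherwise, under nondegenerate noise, every valid procedure loses order $n^{-1/2}$. For user-specific decisions with correct prediction heads, one valid procedure attains the optimal rate without knowing the covariate law.

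## 1 Introduction

A decision maker can replace a reference policy by a more useful one, subject to several budgets on expected loss. With a known distribution, the best feasible policy can be deployed. With $n$ observations, conformal risk control requires the budgets to hold under every exchangeable law [1]. We ask how much utility this requirement must give up at a given distribution.

Qiao, Lin, Chen, Wang, and Yao [2] give a suggestive answer for one frozen rule. Their calibrator, ACRC, chooses the probability of activating that rule. Its activation deficit has order $n^{-1/2}$ when the rule's noisy loss has mean equal to the budget. Away from the budget, the deficit is exponentially small, far below the usual $1/n$ conformal correction. Their comparisons concern scalar probabilities. They do not cover a choice among rules or decisions that depend on the user.

We show that these two rates are the extremes of one law. Let $V(b)$ be the best expected gain under the budget vector $b$. The cost of validity at budget $\alpha$ is governed by
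$$V(\alpha)-\mathbb E\,V(\alpha+G/\sqrt n),\qquad G\sim N(0,I).$$
A corner of $V$ costs $n^{-1/2}$, curvature costs $n^{-1}$, and a flat face costs exponentially little.

Attaining this law is harder than attaining validity. A procedure that leaves order $1/n$ of a valuable budget unspent already misses the faster rates. The procedure must balance every budget exactly and move away from the target only with Gaussian probability. We construct a calibrator that does both.

The paper makes three contributions.

1. **Exact calibration of vector losses.** Theorem 4.1 gives probability weights that satisfy an exact identity on every augmented sample and concentrate at the Gaussian scale. The losses are arbitrary bounded functions.
2. **The price of validity.** Theorem 5.2 gives matching finite-sample bounds in terms of the frontier. The upper-bound constant does not depend on the policy class or the distribution. The lower bound covers all valid procedures, including user-adaptive ones.
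3. **Procedures that do not know the distribution.** Corollary 6.1 gives a dichotomy between exponential and $n^{-1/2}$ regret for finite menus. Corollary 6.2 attains the general law for user-specific decisions with correct prediction heads.

## 2 Related Work

**Risk control and decision policies.** Conformal risk control treats monotone losses. Under a continuity condition it leaves at most $2/(n+1)$ of a normalized budget unused [1]. MultiRisk treats several constraints by iterative thresholding [3], and SCoRE makes user-specific decisions [4]. Published guarantees for non-monotone losses use algorithmic stability [5, 6] or a correction of order $\sqrt{\log K/n}$ for $K$ candidates [7]. Joshi et al. [8] bound the excess risk of a post-processing rule by $O(\log n/n)$. They also prove near-optimality at the $n^{-1/2}$ scale with a safe fallback. We require exact validity and identify the best possible regret at each distribution.

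**Calibration efficiency.** The closest work is [2]. Its product identity and its order of operations, averaging before clipping, are the starting point of our construction. Bai and Ramdas [9] characterize validity by leave-one-out sums. They redistribute unused budget to obtain pointwise improvements and admissible controllers for monotone losses. Smoothed conformal prediction is the classical exact method for one coverage constraint [10]. Liu [11] determines the price of hard coverage constraints in an online problem with quadratic growth.

**Related techniques.** A running account of spent risk is familiar from adaptive conformal inference [12]. Repeated bias correction by U-statistics appears in higher-order influence functions [13]. Bernoulli factories connect the smoothness of a function to its approximation by polynomials with nonnegative Bernstein coefficients [14, 15]. Online allocation also has a spectrum of regret rates [16], and nondifferentiability is a known obstacle to unbiased estimation [17]. Our proofs do not use these results.

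## 3 Paired Policy Decisions

Let $Z_1,\dots,Z_N$ take values in a measurable space $\mathcal Z$, where $N=n+1$. A policy $\pi$ has a measurable gain $g_\pi:\mathcal Z\to[-1,1]$ and loss vector $\ell_\pi:\mathcal Z\to[0,1]^m$. The class $\Pi$ is closed under finite mixtures, which average gains and losses. It contains a reference policy $\pi_0$ with zero gain and zero loss. No other structure is assumed.

Fix budgets $\alpha\in(0,1)^m$ and put $a=\min_k\alpha_k$. Vector inequalities are coordinatewise. We write $|\cdot|$ for the maximum norm and its induced operator norm, and $\|\cdot\|$ for the Euclidean norm.

A *calibrator* chooses $\hat\pi\in\Pi$ measurably from $Z_{1:n}$ and an optional independent seed. It is *valid* if
$$\mathbb E\,\ell_{\hat\pi}(Z_N)\le\alpha\qquad\text{for every exchangeable law on }\mathcal Z^N.$$
This includes the design of [2], which samples a fixed population without replacement and evaluates the complement.

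Efficiency is evaluated under iid sampling from a law $P$. Write $\mu(\pi)=\mathbb E_Pg_\pi$ and $R(\pi)=\mathbb E_P\ell_\pi$. The *frontier*
$$V(b)=\sup\{\mu(\pi):\pi\in\Pi,\ R(\pi)\le b\},\qquad b\ge0,$$
is concave and nondecreasing, with values in $[0,1]$. Define
$$\operatorname{Reg}(\hat\pi)=V(\alpha)-\mathbb E\,\mu(\hat\pi),\qquad \operatorname{Price}_n=\inf_{\hat\pi\text{ valid}}\operatorname{Reg}(\hat\pi).$$
The infimum allows a calibrator designed for $P$, but that calibrator must remain valid under all exchangeable laws. The price therefore isolates the cost of validity. Section 6 treats procedures that do not know $P$.

**The shape of the frontier.** Let $[y]$ clip each coordinate of $y$ to $[-a,a]$. The *Gaussian Jensen gap* is
$$J(t)=V(\alpha)-\mathbb E\,V\big(\alpha+[G/\sqrt t]\big),\qquad G\sim N(0,I_m).$$
Fix a supergradient $\lambda$ of $V$ at $\alpha$, called a *shadow price*. Then $\lambda\ge0$. Since $0\le V(0)\le V(\alpha)-\lambda^\top\alpha$, we also have $\sum_k\lambda_k\le1/a$. For $h\ge-\alpha$, put
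$$D(h)=V(\alpha)+\lambda^\top h-V(\alpha+h).$$
This function is convex and satisfies $0\le D(h)\le1+|h|/a$. Symmetry gives $J(t)=\mathbb E D([G/\sqrt t])$.

## 4 Exact Calibration with Vector Losses

Call $u=a2^{-j}$, for $j\ge0$, a *radius*. Let $\mathcal H_u=\{\pm ue_1,\dots,\pm ue_m\}$, and let $\mathcal H$ be the union over all radii. An offset $h\in\mathcal H$ will index a policy aimed at budget $\alpha+h$. The function $\xi_h$ below will be that policy's loss minus its forecast risk.

**Theorem 4.1 (Exact and localized calibration).** *There are constants $c,C>0$, depending only on $m$, with the following property. Let $\xi_h:\mathcal Z\to[-1,1]^m$ be measurable for $h\in\mathcal H$, with $\xi_h=0$ for $h\in\mathcal H_a$. For every $n\ge1$ there are symmetric measurable weights $w_h:\mathcal Z^n\to[0,1]$, supported on $O(m\log(2n))$ offsets and summing to one, such that:*

*(i) For every $z\in\mathcal Z^N$,*
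$$\sum_{i=1}^N\sum_hw_h(z_{-i})\big(h+\xi_h(z_i)\big)=0.\tag{1}$$

*(ii) For every $z\in\mathcal Z^n$ and every radius $u$,*
$$\max_{h\in\mathcal H_u}\Big|\frac1n\sum_{i=1}^n\xi_h(z_i)\Big|\le cu\quad\Longrightarrow\quad\sum_{|h|>u}w_h(z)\le Ce^{-cnu^2}.\tag{2}$$

Both statements are deterministic. If $\hat h$ is drawn with probabilities $w_h(Z_{1:n})$, then (1) gives $\mathbb E[\hat h+\xi_{\hat h}(Z_N)]=0$ under every exchangeable law. Appendix A.1 gives the construction and proof.

**What the product identity suggests.** For scalar losses $l_1,\dots,l_n$, a beta integral rewrites the unclipped ACRC probability as
$$\alpha N\int_0^1\prod_i(1-tl_i)\,dt=\alpha\sum_{q=0}^n\binom nq^{-1}\sum_{|S|=q}\prod_{i\in S}(1-l_i).$$
This is a geometric series for a reciprocal mean, averaged over all orders of the data. Each term corrects the previous one using a single additional observation.

**Why vector losses need more.** The corresponding matrix series has signed terms, and clipping it would destroy the identity. We instead multiply its input by a smooth gate and keep an exact account of the remainder. At radius $u$ we use order $nu^2$ terms, then pass the remainder to radius $2u$. The gates are band-limited, which controls finite differences of every order. This lets all radii share the same observations and produces the Gaussian tail in (2).

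## 5 From Calibration to Regret

### 5.1 Regret as a Jensen gap

A *proposal family* assigns to each $h\in\mathcal H$ a policy $\pi_h$ and a forecast $\rho_h\in[0,1]^m$ with $\rho_h\le\alpha+h$. On $\mathcal H_a$ we take $\pi_h=\pi_0$ and $\rho_h=0$. The family is frozen before calibration and may depend on separate pilot observations.

Apply Theorem 4.1 to $\xi_h=\ell_{\pi_h}-\rho_h$, draw $\hat h$, and serve $\pi_{\hat h}$. Define
$$b_h=\alpha+h+R(\pi_h)-\rho_h\ \ge\ R(\pi_h).$$

**Proposition 5.1.** *This calibrator is valid for every proposal family. Under iid sampling, $\mathbb Eb_{\hat h}=\alpha$ and*
$$\operatorname{Reg}=\mathbb E D(b_{\hat h}-\alpha)+\mathbb E\big[V(b_{\hat h})-\mu(\pi_{\hat h})\big].\tag{3}$$
*Suppose $\epsilon\ge\sup_h|R(\pi_h)-\rho_h|$ is a function of the pilot and $\Pr(\epsilon>u)\le A_0e^{-\nu u^2}$ for all $u>0$, where $0<\nu\le n$. Then, for a constant $C=C(m,a,A_0)$ and all $u>0$,*
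$$\Pr(|\hat h|+\epsilon>u)\le Ce^{-\nu u^2/C},\qquad \mathbb E D(b_{\hat h}-\alpha)\le CJ(\nu/C)+Ce^{-\nu/C}.\tag{4}$$

*Proof.* Conditioning on the pilot preserves exchangeability of the other observations. Since $\ell_{\pi_h}\le\alpha+h+\xi_h$, identity (1) gives validity. Under iid sampling it gives $\mathbb Eb_{\hat h}=\alpha$, and (3) follows from the definition of $D$.

Let $u$ be a radius with $\epsilon\le cu/2$. By Hoeffding's inequality, the hypothesis of (2) fails with conditional probability at most $4m^2e^{-c^2nu^2/8}$. Hence, for every radius,
$$\Pr(|\hat h|>u)\le A_0e^{-c^2\nu u^2/4}+4m^2e^{-c^2nu^2/8}+Ce^{-cnu^2}.$$
Rounding down to a radius proves the first bound in (4). Since $|b_{\hat h}-\alpha|\le|\hat h|+\epsilon$, Lemma A.4 gives the second. ∎

The first term of (3) is the cost of calibration. The second measures how far the proposals lie below the frontier.

### 5.2 The price of validity

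A lower bound requires some noise in the losses. We use the following condition.

**Condition (N).** There are $\delta\in(0,1]$ and a measurable $\psi:\mathcal Z\to\mathbb R^m$, with $\|\psi\|\le1$ and $\mathbb E_P\psi=0$, such that
$$\theta^\top\mathbb E_P[\ell_\pi\psi^\top]\theta\ge\delta\|\theta\|^2\qquad\text{for all }\theta\in\mathbb R^m$$
whenever $R(\pi)\le\alpha+\delta\mathbf 1$ and $\mu(\pi)\ge V(\alpha)-\delta$.

For example, suppose the losses of nearly feasible, nearly optimal policies converge in $L^1(P)$ to one loss $\ell^*$ with nonsingular covariance $\Sigma$. Then (N) holds with $\psi$ proportional to $\Sigma^{-1}(\ell^*-\mathbb E\ell^*)$. Corollary 6.1 also allows tied optima.

**Theorem 5.2 (The price is the Jensen gap).** *For every $\Pi$, $P$, and $n\ge1$,*
$$\operatorname{Price}_n\le CJ(n/C)+Ce^{-n/C},\qquad C=C(m,a).\tag{5}$$
*If (N) holds, there is $C=C(m,a,\delta)$ such that, for all $n\ge C$,*
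$$\operatorname{Price}_n\ge C^{-1}J(Cn)-e^{-n}.\tag{6}$$

*Proof of (5).* For $|h|<a$, choose $\pi_h$ with $R(\pi_h)\le\alpha+h$ and $\mu(\pi_h)\ge V(\alpha+h)-e^{-n}$. Set $\rho_h=R(\pi_h)$ and apply Proposition 5.1 with $\epsilon=0$ and $\nu=n$. The second term of (3) is at most $e^{-n}+\Pr(|\hat h|=a)$, which (4) controls. ∎

Appendix A.3 proves (6). Write $\omega(u)=\max_{|h|\le u}D(h)$. Under (N), Theorem 5.2 and Lemma A.4 give the following rates.

| Frontier near $\alpha$ | $\omega(u)$ as $u\downarrow0$ | $\operatorname{Price}_n$ |
|---|---|---|
| Corner | $\Theta(u)$ | $\Theta(n^{-1/2})$ |
| Nonzero curvature | $\Theta(u^2)$ | $\Theta(n^{-1})$ |
| Contact of order $p\ge1$ | $\Theta(u^p)$ | $\Theta(n^{-p/2})$ |
| Contact of infinite order, $q>0$ | $\exp(-\Theta(u^{-q}))$ | $\exp(-\Theta(n^{q/(q+2)}))$ |
| Affine | $0$ | $\exp(-\Omega(n))$ |

**Every row occurs.** Let $X$ be uniform on $[0,1]$, and let a policy activate one modification with any measurable probability $\pi(X)$. The modification's loss is an independent fair coin $Y$. Its gain is
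$$\tfrac12-\tfrac12\operatorname{sgn}(X-\tfrac12)\,\vartheta(|X-\tfrac12|),$$
where $\vartheta$ is nondecreasing with values in $[0,1]$. Activating on $X\le2b$ is optimal for $b\le1/2$. At $\alpha=1/4$ and $\lambda=1$ this gives $D(h)=\frac12\int_0^{2|h|}\vartheta$.

Condition (N) holds with $\psi=2Y-1$ and $\delta=1/12$, because $\mathbb E[\ell_\pi\psi]\ge\mu(\pi)/2$ and $V(\alpha)\ge1/4$. The choices $\vartheta(y)=y^{p-1}$, $\exp(-y^{-q})$, and $0$ give all the rows.

**Why a fixed correction is insufficient.** Every calibrator satisfies $\operatorname{Reg}\ge\lambda^\top(\alpha-\mathbb ER(\hat\pi))$. A valid calibrator that leaves order $1/n$ of a budget with $\lambda_k>0$ unspent therefore has regret at least of order $1/n$. This is suboptimal whenever the contact order exceeds two.

## 6 Policy Selection with Exact Calibration

The following procedure does not know $P$. Assume $n\ge2$, and resolve ties by a fixed measurable rule.

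> **Algorithm 1. Proposal fitting followed by exact calibration**
>
> 1. Reserve $n_0=\lfloor n/2\rfloor$ observations as a pilot.
> 2. For each required offset with $|h|<a$, maximize estimated gain subject to estimated risk at most $\alpha+h$. Freeze the solution as $\pi_h$ and its estimated risk as $\rho_h$.
> 3. Compute the weights of Theorem 4.1 on the other $n-n_0$ observations.
> 4. Draw $\hat h$ from these weights and serve $\pi_{\hat h}$.

Proposition 5.1 makes this procedure valid however poor the estimates are.

**Finite menus.** Let $\Pi$ consist of the mixtures of the reference and $K\ge1$ arbitrary policies. Step 2 uses pilot means and is a linear program.

**Corollary 6.1.** *For a finite menu, the following statements hold.*

*(a) At every $P$, Algorithm 1 has regret at most $C(m,a)\sqrt{\log(2K)/n}$.*

*(b) If the shadow price at $\alpha$ is unique, its regret is at most $Ce^{-n/C}$, where $C$ depends on the instance. For each $P$, this covers every $\alpha$ outside finitely many hyperplanes.*

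*(c) Suppose the shadow price is not unique and the $mK$ losses have nonsingular joint covariance. Then every valid calibrator has regret at least $c/\sqrt n$ for all large $n$, where $c>0$ depends on the instance.*

Part (b) needs no noise condition, no unique optimal mixture, and no known gap.

**User-specific decisions.** Now let each observation contain a covariate $X$. Let $\mathcal A$ be a finite set of actions that includes the reference, and let $\Pi$ contain all measurable maps from covariates to distributions on $\mathcal A$.

Frozen heads $\mathsf p(x,j)\in[-1,1]\times[0,1]^m$ predict the gain and losses of action $j$, with value zero for the reference. They are *correct* if they equal the conditional means given $X$. Step 2 averages these predictions over the pilot covariates. Appendix A.4 specifies how its solution extends to new users.

**Corollary 6.2.** *Algorithm 1 is valid for any heads. For every $P$ under which the heads are correct, its regret is at most $CJ(n/C)+Ce^{-n/C}$, with $C=C(m,a,|\mathcal A|)$.*

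Under (N), this matches the lower bound (6), which applies even to procedures that know the covariate law.

## 7 Discussion and Conclusion

Under nondegenerate noise, the local shape of the frontier determines the cost of distribution-free expected-risk control. Non-monotone losses and the size of the policy class add nothing to the order of that cost. They can still make efficient proposals harder to learn, which is the second term of (3).

These are statistical results. The weights are explicit finite averages, but direct evaluation takes exponential time, and the constants are not optimized. Theorem 5.2 determines rates and does not identify leading constants or exact exponents. Its lower bound uses validity under all exchangeable laws and is not claimed for procedures valid only under iid laws. An efficient implementation of Theorem 4.1 remains open.

## Appendix A. Complete Theory

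We use Hoeffding's inequality in the following form [18]. An average of $t$ values in $[-1,1]$, sampled independently or without replacement, differs from its mean by more than $y$ with probability at most $2e^{-ty^2/2}$.

### A.1 Exact calibration

Constants in this subsection depend only on $m$. All functions of several observations are symmetric and measurable.

#### A.1.1 Averaging and finite differences

Let $A$ be a matrix-valued function on $\mathcal Z$ with $|A|\le B$. For $F$ on $\mathcal Z^{s-1}$, define functions on $\mathcal Z^s$ by
$$UF(z)=\frac1s\sum_iF(z_{-i}),\qquad TF(z)=-\frac1s\sum_iA(z_i)F(z_{-i}).$$
These operators commute, since both compositions average $-A(z_i)F(z_{-i,-j})$ over ordered pairs $i\ne j$. A power of $U$ averages a function over all subsets of its original sample size.

Fix $z,z'\in\mathcal Z^t$. Let $z^S$ replace the coordinates of $z$ in $S$ by those of $z'$, and put
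$$\Delta_IF(z)=\sum_{S\subseteq I}(-1)^{|I\setminus S|}F(z^S).$$
For $\tau>0$, write $F\prec_\tau W$ if
$$|\Delta_IF(z)|\le\tau^{|I|}W(z)\qquad\text{for all }z,z',I.$$
The case $I=\varnothing$ gives $|F|\le W$. Such bounds can be added, and they persist when $\tau$ or $W$ increases.

A scalar function $F$ is *$\tau$-regular* if $F\prec_\tau F$. In that case, replacing one observation multiplies $F$ by at most $1+\tau$. A nonnegative function is *balanced* if replacing one observation multiplies it by at most two. The operator $U$ preserves balance.

**Lemma A.1.** *Suppose $F\prec_\tau W$.*

*(a) If $F'$ is scalar and $F'\prec_{\tau'}W'$, then $FF'\prec_{\tau''}WW'$, where $1+\tau''=(1+\tau)(1+\tau')$.*

*(b) $UF\prec_\tau UW$.*

*(c) Let $F$ be defined on $\mathcal Z^{s-1}$, let $W$ be balanced, and let $\tau\le1$. With $p=|I|$ and $\bar A=s^{-1}\sum_iA(z_i)$,*
$$|\Delta_ITF|\le\Big[2(|\bar A|+B\tau)\tau^p+\frac{6B}{s}\,p\tau^{p-1}\Big]UW.\tag{EC.1}$$

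*Proof.* (a) Möbius inversion gives $F(z^S)=\sum_{S'\subseteq S}\Delta_{S'}F(z)$. Multiplying two such expansions gives
$$\Delta_I(FF')=\sum_{S_1\cup S_2=I}\Delta_{S_1}F\,\Delta_{S_2}F'.$$
The corresponding sum of $\tau^{|S_1|}\tau'^{|S_2|}$ is $(\tau+\tau'+\tau\tau')^{|I|}$.

(b) The operator $\Delta_I$ annihilates $F(z_{-i})$ for $i\in I$. Every other term is at most $\tau^{|I|}W(z_{-i})$ in norm.

(c) As multisets, $z_{-i}$ and $z_{-j}$ differ by one replacement. Hence $W(z_{-i})\le2UW(z)$ for every $i$.

An index $i\in I$ contributes $-s^{-1}(A(z_i')-A(z_i))\Delta_{I\setminus\{i\}}F(z_{-i})$. These terms total at most $4Bp\tau^{p-1}UW/s$.

For $i\notin I$, put $F_i=\Delta_IF(z_{-i})$. Fix $j\notin I$, if such an index exists. Then $F_i-F_j$ is a difference of order $p+1$ at $z_{-j}$, with the additional replacement of $z_i$ by $z_j$. Thus $|F_i-F_j|\le2\tau^{p+1}UW$. Writing $F_i=F_j+(F_i-F_j)$ gives
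$$\Big|\frac1s\sum_{i\notin I}A(z_i)F_i\Big|\le2\Big(|\bar A|+\frac{pB}s\Big)\tau^p\,UW+2B\tau^{p+1}UW.$$
Add the two contributions and use $\tau\le1$. ∎

#### A.1.2 Gates at one radius

Fix a radius $u$. For $v=(v_0,v_1,\dots,v_m)\in\mathbb R^{m+1}$, define
$$y_{\pm ue_k}(v)=\frac{v_0\pm v_k/2}{2m},\qquad A(z)v=\Big(0,\ \frac{2m}u\sum_{h\in\mathcal H_u}y_h(v)\xi_h(z)\Big).$$
The weights $y_h(v)$ are nonnegative when $|v|\le2v_0$. Direct calculation gives
$$v+A(z)v=\Big(\sum_{h\in\mathcal H_u}y_h(v),\ \frac{2m}u\sum_{h\in\mathcal H_u}y_h(v)\big(h+\xi_h(z)\big)\Big).\tag{EC.2}$$
Since $\sum_h|y_h(v)|\le\frac32|v|$, we may take $B=3m/u$.

On $\mathcal Z^t$, let $x\in\mathbb R^d$, with $d=2m^2$, list the coordinates of the sample means of $\xi_h$ for $h\in\mathcal H_u$. The sample mean of $A$ has norm at most $B|x|$. Put
$$\phi(y)=\frac{6(y-\sin y)}{y^3}=3\int_0^1(1-s)^2\cos(sy)\,ds,\qquad \gamma=\frac{15}{16}\prod_{l=1}^d\phi(256Bx_l).$$
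These formulas give $0<\phi\le1$ and $1-y^2/20\le\phi(y)\le12/y^2$.

For an integer $L\ge1$, set $\eta=2^{-L}$ and $\chi_0=\Pr\{\operatorname{Bin}(4L,\gamma)\ge2L\}$. Define
$$\chi=(1-2\eta)\chi_0,\qquad f=\eta\gamma,\qquad \beta=1-\chi-f,\qquad \Lambda=\tfrac18+2B|x|.$$
The fraction $\chi$ of the available probability will be corrected by the geometric series. The fraction $f$ keeps the weights nonnegative, and the fraction $\beta$ passes to the next radius. Note that
$$\beta=(1-2\eta)(1-\chi_0)+\eta+\eta(1-\gamma)\ge\eta.\tag{EC.3}$$

**Lemma A.2.** *Suppose $512B/t\le1$.*

*(a) The functions $\chi,f,\beta$ are $\tau_1$-regular, where $1+\tau_1=(1+CB/t)^{4L}$.*

*(b) On every sample,*
$$\sum_{q=1}^{L-1}\Lambda^q\chi\le\chi+f,\qquad \Lambda^L\chi+\Lambda f\le\beta.\tag{EC.4}$$

*(c) If $|x|\le c_1u$, where $c_1=1/(768m\sqrt d)$, then $\beta\le3\cdot2^{-L}$.*

*Proof.* (a) For $p\ge1$,
$$\phi^{(p)}(y)=3\int_0^1s^p(1-s)^2\cos(sy+p\pi/2)\,ds.$$
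This is at most one in absolute value. The polynomial vanishes at both endpoints, so two integrations by parts also bound it by $C(p+2)^2/y^2$. Thus $|\phi^{(p)}(y)|\le C^p/(1+y^2)$. The closed form gives $\phi(y)\ge C^{-1}/(1+y^2)$.

Replacing one observation changes $y=256Bx_l$ by at most $512B/t\le1$. A difference of order $p$ is an iterated integral of $\phi^{(p)}$ over $p$ such increments. Throughout that integral the argument $y'$ satisfies $|y'-y|\le p$, so
$$\frac{1+y^2}{1+y'^2}\le2(1+p^2)\le4^p.$$
Each factor of $\gamma$ is therefore $CB/t$-regular. By Lemma A.1(a), so is $\gamma$, with a larger $C$. Since $1-\gamma\ge1/16$, the same holds for $1-\gamma$.

Both $\chi_0$ and $1-\chi_0$ are nonnegative combinations of $\gamma^j(1-\gamma)^{4L-j}$. Lemma A.1(a) and (EC.3) prove (a).

(b) Union bounds over sets of $2L$ trials give
$$\chi_0\le(4\gamma)^{2L},\qquad 1-\chi_0\le\big(4(1-\gamma)\big)^{2L}.$$
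If $B|x|\le1/16$, then $\Lambda\le1/4$. The first inequality in (EC.4) follows from the geometric sum. The second follows from $4^{-L}+\eta/4\le\eta$.

If $B|x|>1/16$, then $\max(1,\Lambda)\le16B|x|$. Therefore
$$\gamma\max(1,\Lambda)\le\frac{12\cdot16B|x|}{(256B|x|)^2}\le\frac1{16}.$$
For $0\le q\le L$ this gives
$$\Lambda^q\chi\le\big(4\gamma\max(1,\Lambda)\big)^L(4\gamma)^L\le16^{1-L}\gamma.$$
The first inequality in (EC.4) follows from $(L-1)16^{1-L}\le2^{-L}$. The second follows from $16^{-L}+\eta/16\le\eta$.

(c) Every argument of $\phi$ is at most $d^{-1/2}$ in absolute value. Hence $\gamma\ge\frac{15}{16}\cdot\frac{19}{20}\ge\frac78$ and $1-\chi_0\le4^{-L}$. Apply (EC.3). ∎

#### A.1.3 One correction step

An *account* at radius $u$ is a function $v=(M,2mr/u)$ on $\mathcal Z^t$. The scalar $M$ is the probability still to be assigned. The vector $r\in\mathbb R^m$ is the contribution to the leave-one-out average that this probability must supply. Define
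$$v^\circ=U^{L-1}(fv)+\sum_{q=0}^{L-1}U^{L-1-q}T^q(\chi v)\qquad\text{on }\mathcal Z^{t+L-1},$$
$$v^+=U^L(\beta v)+T^L(\chi v)+U^{L-1}T(fv)\qquad\text{on }\mathcal Z^{t+L}.$$
The part $v^\circ$ is assigned at this radius, and $v^+$ remains. Since $U$ and $T$ commute, the series telescopes:
$$U^Lv=(U-T)v^\circ+v^+.\tag{EC.5}$$
The zeroth row of $A$ vanishes, so the remaining probability is $M^+=U^L(\beta M)$.

**Lemma A.3.** *There is $\kappa\in(0,1]$, depending only on $m$, with the following property. Put $\tau_0=u/(192m)$. Suppose*
$$t\ge n/2,\qquad 1\le L\le\kappa nu^2,\qquad v\prec_{\tau_0}M.$$
*Then $y_h(v^\circ)\ge0$ for all $h\in\mathcal H_u$, and*
$$M^+\prec_{2\tau_0}M^+,\qquad v^+\prec_{2\tau_0}2M^+.$$

*Proof.* Put $1+\tau_2=(1+\tau_0)(1+\tau_1)$ and $\sigma=48B/t$. We have $B/t\le LB/t\le6m\kappa u$. A sufficiently small $\kappa$ therefore ensures $512B/t\le1$ and
$$\tau_2+L\sigma\le2\tau_0,\qquad LB/t\le\tfrac1{32},\qquad(1+\tau_2)(1+32B/t)^L\le2.\tag{EC.6}$$

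Let $F$ be either $\chi$ or $f$. We claim that
$$T^q(Fv)\prec_{\tau_2+q\sigma}U^q(\Lambda^qFM),\qquad0\le q\le L.\tag{EC.7}$$
The case $q=0$ follows from Lemmas A.1(a) and A.2(a). The same lemmas show that $FM$ is $\tau_2$-regular. One replacement changes $\Lambda\ge1/8$ by at most $4B/t$. By (EC.6), all the majorants in (EC.7) are therefore balanced.

Assume (EC.7) for some $q<L$, and apply (EC.1) with $\tau=\tau_2+q\sigma$ and $s=t+q+1$. Here $UW$ averages $\Lambda^qFM$ over the $t$-subsets of $s$ observations. Evaluate $x$ and $\Lambda$ on any one of these subsets. Then
$$|\bar A|\le B|x|+LB/t,\qquad B\tau\le2B\tau_0=\tfrac1{32}.$$
It follows that $2(|\bar A|+B\tau)\le\Lambda$. Also $6B/s\le\Lambda\sigma$. The bracket in (EC.1) is thus at most
$$\Lambda(\tau^p+p\sigma\tau^{p-1})\le\Lambda(\tau+\sigma)^p.$$
This holds for every subset, so it can be used inside the average. That proves (EC.7) for $q+1$.

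The zeroth coordinate of $v^\circ$ is $v_0^\circ=U^{L-1}((\chi+f)M)$. By (EC.7) and (EC.4),
$$|v^\circ|\le U^{L-1}\Big[\Big(\chi+f+\sum_{q=1}^{L-1}\Lambda^q\chi\Big)M\Big]\le2v_0^\circ.$$
This proves nonnegativity.

Lemma A.1(a,b) gives $U^L(\beta v)\prec_{2\tau_0}M^+$, and its zeroth coordinate is $M^+$. By (EC.7), Lemma A.1(b), and (EC.4), the other two terms of $v^+$ satisfy
$$T^L(\chi v)+U^{L-1}T(fv)\prec_{2\tau_0}U^L\big((\Lambda^L\chi+\Lambda f)M\big)\le M^+.$$
Adding these bounds completes the proof. ∎

#### A.1.4 Proof of Theorem 4.1

Use the radii $u\le a/2$ with $\kappa nu^2\ge1$, in increasing order, and set $L_u=\lfloor\kappa nu^2\rfloor$. There are $O(\log(2n))$ such radii, possibly none, and $\sum_uL_u\le n/3$. Start with $t=n-\sum_uL_u$ and the constant account $M=1$, $r=0$.

At radius $u$, apply Lemma A.3 with $L=L_u$ and set
$$w_h=U^{N-t-L}y_h(v^\circ),\qquad h\in\mathcal H_u.$$
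These are nonnegative functions on $\mathcal Z^n$. Write $v^+=(M^+,2mr^+/u)$, and continue at radius $2u$ with $(M^+,r^+)$ and sample size $t+L$.

Doubling the radius halves the last $m$ coordinates of the account and doubles $\tau_0$. The hypothesis of Lemma A.3 is therefore preserved. So is $0\le M\le1$.

The account at radius $a$ is defined on $\mathcal Z^n$ and satisfies $|v|\le M$. Set $w_h=y_h(v)\ge0$ for $h\in\mathcal H_a$.

**The identity.** Extend the zeroth coordinate of (EC.5) to $\mathcal Z^n$ by powers of $U$ and sum over radii. The sum telescopes to $\sum_hw_h=1$.

Extend the other coordinates to $\mathcal Z^N$. Commutation and (EC.2) give
$$U^{N-t}r=\frac1N\sum_{i=1}^N\sum_{h\in\mathcal H_u}w_h(z_{-i})\big(h+\xi_h(z_i)\big)+U^{N-t-L}r^+.$$
At radius $a$, the same identity holds without a remainder because $\xi_h=0$. The initial $r$ is zero, so summing proves (1).

**Localization.** At a radius $u<a$ used in the construction,
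$$\sum_{|h|>u}w_h=U^{n-t}(\beta M)\le U^{n-t}\beta.$$
The last term averages $\beta$ over uniformly chosen $t$-subsets of the sample. Suppose the full-sample means in (2) are at most $c_1u/2$ in norm. Lemma A.2(c) and Hoeffding's inequality give
$$U^{n-t}\beta\le3\cdot2^{-L}+2d\,e^{-tc_1^2u^2/8}.$$
Since $L\ge\kappa nu^2/2$ and $t\ge n/2$, this proves (2). When $\kappa nu^2<1$, the bound follows by enlarging $C$. At $u=a$ its left side is zero. ∎

### A.2 Gaussian gaps and Gaussian tails

Define the nonincreasing function
$$\Gamma(t)=\max_{|h|\le a/2}D(h)e^{-t|h|^2}=\max_{0\le u\le a/2}\omega(u)e^{-tu^2}.$$

**Lemma A.4.** *(a) Suppose $Y\ge-\alpha$, $|Y|\le2$, and $\Pr(|Y|>u)\le A_0e^{-\nu u^2}$ for all $u>0$. Then*
$$\mathbb ED(Y)\le(1+A_0)\Gamma(\nu/2)+(3A_0/a)e^{-\nu a^2/4}.$$

*(b) There is $C=C(m,a)$ such that $J(4t)\le C\Gamma(t)+Ce^{-ta^2/2}$ for all $t>0$, and $\Gamma(mt)\le CJ(t)$ for $t\ge4/a^2$.*

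*Consequently, every $Y$ as in (a) satisfies $\mathbb ED(Y)\le CJ(\nu/C)+Ce^{-\nu/C}$ with $C=C(m,a,A_0)$.*

*Proof.* (a) On $|Y|\le a/2$, use $D(Y)\le\Gamma(\nu/2)e^{\nu|Y|^2/2}$. Integrating the tail gives $\mathbb Ee^{\nu|Y|^2/2}\le1+A_0$. On the complement, use $D(Y)\le3/a$.

(b) The first bound is (a) with $Y=[G/\sqrt{4t}]$, $A_0=2m$, and $\nu=2t$.

For the second, fix $|h|\le a/2$ and put $s=t^{-1/2}\le a/2$. The cube $h+[-s,s]^m$ is unaffected by clipping. On it, the density of $sG$ is at least $(2\pi s^2)^{-m/2}e^{-m-mt|h|^2}$. Convexity makes the average of $D$ over the cube at least $D(h)$. Since $D\ge0$,
$$J(t)\ge\Big(\frac{2}{e\sqrt{2\pi}}\Big)^mD(h)e^{-mt|h|^2}.$$

For the consequence, combine (a), (b), and monotonicity of $\Gamma$ when $\nu/C\ge4/a^2$. Otherwise the exponential term exceeds $3/a$ once $C$ is large. ∎

### A.3 The lower bound

*Proof of (6).* Fix a valid calibrator $\hat\pi$. Throughout, $\mu$ and $R$ denote means under $P$. Put $H(\pi)=\mathbb E_P[\ell_\pi\psi^\top]$.

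**Restricting regret to selected samples.** Define
$$\Xi=\big[V(\alpha)+\lambda^\top(R(\hat\pi)-\alpha)-\mu(\hat\pi)\big]+\lambda^\top\big(\alpha-\ell_{\hat\pi}(Z_N)\big).$$
Then $\mathbb E_P\Xi=\operatorname{Reg}(\hat\pi)$. The bracket is nonnegative by the supergradient inequality.

Let $W\ge0$ be a bounded symmetric function on $\mathcal Z^N$ with positive mean. The law proportional to $W\,dP^N$ is exchangeable, so validity gives $\mathbb E_P[W\Xi]\ge0$. This inequality is trivial when $W$ has mean zero. Applying it to $W_{\max}-W$, for any constant $W_{\max}\ge W$, gives
$$W_{\max}\operatorname{Reg}(\hat\pi)\ge\mathbb E_P[W\Xi].\tag{EC.8}$$

**A truncated tilt.** Fix $h$ with $|h|\le h_0:=a\delta^2/(8\sqrt m)$ and $D(h)>0$. Choose a subgradient of $D$ at $h$. It is nonzero because $D(0)=0$. Let $\theta$ be its Euclidean unit direction, and set
$$u^2=\max\Big\{\frac{8m}{\delta N},\ \frac{4m|h|^2}{\delta^2}\Big\}.$$
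For $n\ge C(m,a,\delta)$, we have $u\le a\delta/4$.

Put $\zeta=\theta^\top\psi\in[-1,1]$, $dQ=(1-u\zeta)\,dP$, and $S=\sum_{i\le N}\zeta(Z_i)$. Let $\Theta$ equal one for $S\ge-3Nu$, zero for $S\le-4Nu$, and be linear in between. Then
$$W=\Theta\prod_{i=1}^N\big(1-u\zeta(Z_i)\big)\le\Theta e^{-uS}\le e^{4Nu^2}.$$
Under $Q^N$, the sum $S$ has mean at least $-Nu$ and variance at most $N$. Chebyshev's inequality gives $\mathbb E_PW=\mathbb E_Q\Theta\ge1/2$. Write $\mathbb E'$ for expectation under the exchangeable law proportional to $W\,dP^N$.

**The shifted budget.** The set $\{(\mu,R,H)(\pi):\pi\in\Pi\}$ is bounded, convex, and finite dimensional. It therefore contains the mean of every random vector taking values in it. Choose $\bar\pi\in\Pi$ with
$$(\mu,R,H)(\bar\pi)=\mathbb E'(\mu,R,H)(\hat\pi).$$

Let $\Theta_0=\mathbb E_Q[\Theta\mid Z_{1:n}]$. Changing $Z_N$ changes $S$ by at most two, so $|\Theta-\Theta_0|\le2/(Nu)$. Also $\mathbb E_Q\ell_\pi=R(\pi)-uH(\pi)\theta$ for each fixed $\pi$. Replacing $\Theta$ by $\Theta_0$ and integrating out $Z_N$ gives
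$$h':=R(\bar\pi)-\mathbb E'\ell_{\hat\pi}(Z_N)=uH(\bar\pi)\theta+e',\qquad|e'|\le\frac4{Nu}\le\frac{\delta u}{2m}.$$
In particular $|h'|\le2u\le\delta$. Validity under the new law gives $R(\bar\pi)\le\alpha+h'$. Hence
$$\mathbb E'\Xi=V(\alpha)-\mu(\bar\pi)+\lambda^\top h'\ge D(h').$$

If $\mu(\bar\pi)<V(\alpha)-\delta$, then $\mathbb E'\Xi\ge\delta-2u/a\ge\delta/2$. Otherwise (N) applies to $\bar\pi$, and
$$\theta^\top h'\ge\delta u/2\ge\sqrt m\,|h|\ge\theta^\top h.$$
The subgradient inequality then gives $D(h')\ge D(h)$. Since $D(h)\le2$, both cases yield $\mathbb E'\Xi\ge\delta D(h)/4$.

**Conclusion.** By (EC.8),
$$\operatorname{Reg}(\hat\pi)\ge\frac\delta8\,e^{-4Nu^2}D(h)\ge c\,D(h)e^{-C_1n|h|^2},$$
where $c$ and $C_1$ depend only on $m,a,\delta$. This also holds when $D(h)=0$, since regret is nonnegative. Thus, for $t\ge C_1n$,
$$\Gamma(t)\le c^{-1}\operatorname{Reg}(\hat\pi)+2e^{-th_0^2}.$$
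Apply Lemma A.4(b) with $t$ a sufficiently large multiple of $n$. This proves (6). ∎

**The exponential term is necessary.** Suppose all losses vanish on an event of probability $p_0>0$. In (EC.8), let $W$ indicate that all $N$ observations lie in this event. This gives $\operatorname{Price}_n\ge p_0^N\lambda^\top\alpha$. The affine example in Section 5.2 therefore has price $\exp(-\Theta(n))$, although its Jensen gap is zero.

### A.4 Learned proposals

*Proof of Corollary 6.1.* Let $\epsilon$ be the largest pilot error in the $(m+1)K$ gain and loss means. It bounds the errors of all mixtures. Hoeffding's inequality gives
$$\Pr(\epsilon>u)\le\min\{1,\,2(m+1)Ke^{-n_0u^2/2}\}\le e^{1-\nu u^2},\qquad\nu=\frac{n_0}{2\log(2(m+1)K)}.$$
Thus (4) applies.

(a) Mix a population optimum with the reference, giving the optimum weight $(1-(|h|+\epsilon)/a)_+$. This mixture is empirically feasible at $\alpha+h$. Consequently
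$$\mu(\pi_h)\ge V(\alpha)-(|h|+\epsilon)/a-2\epsilon.$$
The inequality also holds when $|h|=a$, since $\mu(\pi_0)=0$. Integrating the tail in (4) proves (a).

(b) Let $\mu_j,R_j$ be the means of menu policy $j$, including the reference as $j=0$. Linear programming duality gives
$$V(\alpha)=\min_{\lambda'\ge0}\Big\{\lambda'^\top\alpha+\max_j(\mu_j-\lambda'^\top R_j)\Big\},$$
and the minimizers are exactly the shadow prices.

For $|h|\le a/2$, every empirical dual minimizer $\hat\lambda$ satisfies $\sum_k\hat\lambda_k\le2/a$. On this compact set, the empirical dual objective converges uniformly to the population objective as $\epsilon+|h|\to0$. Uniqueness forces $\hat\lambda\to\lambda$. There is therefore $\epsilon_0\in(0,a/2]$ such that $\epsilon+|h|\le\epsilon_0$ has two consequences:

- Every index maximizing $\hat\mu_j-\hat\lambda^\top\hat R_j$ also maximizes $\mu_j-\lambda^\top R_j$.
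- Every coordinate with $\lambda_k>0$ has $\hat\lambda_k>0$.

Complementary slackness in the empirical program then gives
$$\mu(\pi_h)-\lambda^\top R(\pi_h)=V(\alpha)-\lambda^\top\alpha,\qquad\lambda^\top(\alpha+h-\rho_h)=0.$$
Together these say that $V(\alpha)+\lambda^\top(b_h-\alpha)-\mu(\pi_h)=0$.

At $h=\hat h$, this expression has expectation equal to the regret, because $\mathbb Eb_{\hat h}=\alpha$. It is always at most $2+2/a$. Hence
$$\operatorname{Reg}\le(2+2/a)\Pr(\epsilon+|\hat h|>\epsilon_0),$$
which is exponentially small by (4). Finally, $V$ is a minimum of finitely many affine functions. Its supergradient is therefore unique outside finitely many hyperplanes.

(c) If $V(\alpha)=0$, the only shadow price is zero. Nonuniqueness thus implies $V(\alpha)>0$. Stack the $K$ loss vectors into $\ell\in\mathbb R^{mK}$, with covariance $\Sigma$. Put
$$\psi=c_0\,[I_m\ \cdots\ I_m]\,\Sigma^{-1}(\ell-\mathbb E\ell),$$
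with $c_0>0$ small enough that $\|\psi\|\le1$.

A mixture with total nonreference weight $s$ has $H(\pi)=c_0sI_m$ and $s\ge\mu(\pi)$. Hence (N) holds for small $\delta$. A second shadow price $\lambda'$ gives $D(h)\ge(\lambda-\lambda')^\top h$, so $\Gamma(t)\ge ct^{-1/2}$ for large $t$. Lemma A.4(b) and (6) prove (c). ∎

*Proof of Corollary 6.2.* The attainable pilot averages of predicted gain and loss form the polytope
$$\mathcal C=\frac1{n_0}\sum_{i=1}^{n_0}\operatorname{conv}\{\mathsf p(X_i,j):j\in\mathcal A\}.$$
For $|h|<a$, maximize the gain coordinate over $\mathcal C$ subject to losses at most $\alpha+h$. Let $\rho_h$ be the loss part of an optimum and $\hat\lambda\ge0$ a dual solution. The optimum lies in the face of $\mathcal C$ that maximizes the functional $(1,-\hat\lambda)$, and $\hat\lambda^\top(\alpha+h-\rho_h)=0$.

For $\lambda'\in\mathbb R^m$ and $\theta\in\mathbb R^{m+1}$, let $\pi_{\lambda',\theta}(x)$ maximize $(1,-\lambda')^\top\mathsf p(x,j)$ over actions. Break ties by maximizing $\theta^\top\mathsf p(x,j)$, and then by a fixed order.

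Each vertex of the optimal face uniquely maximizes some $\theta$ on that face. Linear maximization splits across a sum of sets, so this vertex is the pilot average for $\pi_{\hat\lambda,\theta}$. Express the optimum as a convex combination of these vertices, and let $\pi_h$ be the same mixture of policies. This defines a proposal family, so validity follows from Proposition 5.1.

Suppose the heads are correct. Then $\pi_h$ maximizes $\mu-\hat\lambda^\top R$ over all of $\Pi$. Any $\pi$ with $R(\pi)\le b_h$ satisfies
$$\mu(\pi)\le\mu(\pi_h)+\hat\lambda^\top\big(b_h-R(\pi_h)\big)=\mu(\pi_h).$$
Thus $V(b_h)=\mu(\pi_h)$ for $|h|<a$. The second term of (3) is at most $\Pr(|\hat h|=a)$.

It remains to bound the forecast error. Consider the loss coordinates of the functions $x\mapsto\mathsf p(x,\pi_{\lambda',\theta}(x))$. Their subgraphs are Boolean combinations of a bounded number of half-spaces in the prediction vector and the height. They form a VC-subgraph class whose index depends only on $m$ and $|\mathcal A|$.

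For such a class of $[0,1]$-valued functions, the uniform deviation $\epsilon$ between pilot and population means satisfies $\mathbb E\epsilon\le C/\sqrt{n_0}$ [19, Theorems 2.6.7 and 2.14.1]. The bounded differences inequality gives $\Pr(\epsilon>\mathbb E\epsilon+y)\le e^{-2n_0y^2}$. Hence $\Pr(\epsilon>u)\le A_0e^{-n_0u^2}$ with $A_0=A_0(m,|\mathcal A|)$.

Correctness of the heads gives $|R(\pi_h)-\rho_h|\le\epsilon$ for every $h$. Equations (3) and (4), with $\nu=n_0$, complete the proof. ∎
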